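# Chi-squared limits when the model is false: a disparity for log-linear models and the range of its validity

Claude

*Autonomous unpublished manuscript*

When a discrete model is false, a disparity difference test generally has a weighted chi-squared limit. It is asked whether the disparity can be chosen in advance so that every weight equals one. For log-linear models it can, once the total mass of the model is left free. The residual adjustment function is given by the Lambert $W$ function, and the limit is exactly chi-squared at every positive true density that is at most $4/e$ times its fit. (Infinite sample spaces require a summability condition.) On finite sample spaces, the second branch of $W$ replaces $4/e$ by any finite bound, apart from a null set of densities, but no residual adjustment function dispenses with the bound. With four or more cells, every real-analytic distance having the property near the model agrees locally with this one. The finite regular models that admit such a test, with a twice-differentiable adjustment function, are those linear in a power or the logarithm of the probabilities. All the tests are first-order efficient at the model.

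*Key words and phrases.* Disparity difference test, residual adjustment function, misspecification, Wilks' theorem, log-linear model, Hellinger distance.

## 1. Introduction

A confidence region built from a likelihood or a distance asks one function to do two jobs. Its minimum locates the estimate, and its curvature measures the precision. When the model is false the first job still makes sense, since the minimum estimates the best-fitting parameter. The second is usually done incorrectly. The goal of this paper is to find the distances and models for which it is still done correctly.

Our starting point is Section 5 of Lindsay (1994). Let $T(\mathbf t)$ be the scalar parameter that minimizes a disparity between the true density $\mathbf t$ and the model. Lindsay's Theorem 6 shows that the disparity difference test (DDT) of the value $T(\mathbf t)$ has limit $c(\mathbf t)\chi_1^2$. His Proposition 7 shows that, in an exponential family, the derivative of $c$ along a contamination of the model is proportional to $1+A_2$, where $A_2$ is the curvature of the residual adjustment function (RAF). Thus $A_2=-1$ removes the first-order effect of model failure. That choice fixes only one derivative of the RAF. We ask whether the rest of the function can be chosen to make $c(\mathbf t)$ *identically* one.

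Weighted chi-squared limits for the likelihood ratio go back to Foutz and Srivastava (1977) and Kent (1982). The known remedies are of two kinds. One corrects the statistic with an estimated sandwich matrix [Stafford (1996), Royall and Tsou (2003), Chandler and Bate (2007) and, for disparities, Li and Vidyashankar (2025)]. The other builds a nonparametric likelihood on the estimating equations [Owen (1988); for a recent Bayesian version, Wang, Pati and Bhattacharya (2026)]. Both rebuild the criterion from the scores of the particular model. Here we seek a single function of two probability vectors that needs no correction.

Two elementary cases suggest that this may be possible. In a model linear in the probabilities, the observed information equals the sum of squared scores whatever the data. In a model linear in their square roots, the variance stabilization of Freeman and Tukey (1950) reduces Hellinger fitting to least squares. We know of no corresponding result for exponential families.

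The main findings are as follows.

- For log-linear models the problem reduces to a differential equation for the RAF, which can be solved explicitly. The solution gives an exact chi-squared limit for every linear hypothesis whenever $\mathbf t$ is positive and at most $4/e$ times its fit (Section 3; a summability condition is needed with infinitely many cells).
- With finitely many cells, the equation has a second solution that extends the range to any finite bound. In particular, a simple hypothesis can be tested by an uncorrected, first-order efficient DDT that is asymptotically valid at every true density satisfying it. The downweighting that this requires is determined exactly (Section 4).
- The two elementary cases and the log-linear case belong to a one-parameter family, which contains every finite regular model admitting such a test with a twice-differentiable RAF (Section 5).
- With four or more cells, the solution is locally unique among all real-analytic distances, whether or not they are sums over cells (Section 6).

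EXAMPLE 1. Let the model be binomial$(2,\beta)$, and let the truth be overdispersed or underdispersed:
$$\mathbf t=\big((1+f)/4,\ (1-f)/2,\ (1+f)/4\big),\qquad |f|<1 .$$
The fit is $\beta=\frac12$. By formula (8) below, $c(\mathbf t)$ equals $1+f$ for the likelihood disparity (LD) and $(1-f)^{-1/2}$ for Hellinger distance (HD). For the reversed Kullback–Leibler divergence (KL), which has $A_2=-1$, it equals $[(1+f)(1-\operatorname{artanh}f)]^{-1}$ when $f<\tanh 1$. Table 1 shows that the first-order correction soon wears off. The disparity of Section 3 has $c(\mathbf t)=1$ throughout $|f|\le0.36$. That of Section 4, with $R=16e$, has $c(\mathbf t)=1$ for all but at most two values of $f$.

TABLE 1. *The factor $c(\mathbf t)$ in Example 1*

| $f$ | LD | HD | KL | Section 4 |
|---|---|---|---|---|
| $-0.35$ | 0.65 | 0.86 | 1.13 | 1 |
| 0.20 | 1.20 | 1.12 | 1.05 | 1 |
| 0.35 | 1.35 | 1.24 | 1.17 | 1 |
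| 0.60 | 1.60 | 1.58 | 2.04 | 1 |
| 0.70 | 1.70 | 1.83 | 4.43 | 1 |

## 2. The profile disparity test

The sample space is $\{0,1,\dots,K\}$, with $K$ finite except in Theorem 2. The vector $\mathbf d$ holds the relative frequencies of $n$ independent observations from $\mathbf t$. The model $\mathbf m_\beta$ is positive and twice continuously differentiable in $\beta\in\mathbb R^p$, with nonsingular Fisher information $i(\beta)$.

It is convenient to write a RAF as a function of the ratio $r=1+\delta$ rather than the Pearson residual $\delta$. A *RAF* is then a continuously differentiable function $A$ on $(0,\infty)$ with $A'>0$, $A(1)=0$ and $A'(1)=1$. Its curvature is $A_2=A''(1)$, when this exists. Define $G$ by $G(1)=G'(1)=0$ and $G''(r)=A'(r)/r$, so that $A=rG'-G$. If $A(0):=A(0+)$ is finite, then $G(0)=-A(0)$. For a positive vector $\boldsymbol\mu$ of any total mass, put
$$\rho(\mathbf t,\boldsymbol\mu)=\sum\mu(x)\,G\big(t(x)/\mu(x)\big),\qquad \bar\rho(\mathbf t,\mathbf m)=\inf_\alpha\rho(\mathbf t,e^\alpha\mathbf m).$$

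We call $\bar\rho$ the *profile disparity*. Like $\rho$, it depends only on the two probability vectors. Freeing the mass leaves the likelihood disparity unchanged, and it replaces Hellinger distance by an increasing function of itself. Kanamori and Fujisawa (2015) used the same device to estimate a contamination fraction.

Write $\theta=(\alpha,\beta)$, $\boldsymbol\mu_\theta=e^\alpha\mathbf m_\beta$ and $u=\nabla\log\mu_\theta$, where $\nabla$ acts on $\theta$. Since $\alpha$ is free, it does not matter whether $\mathbf m_\beta$ has been normalized. With *ratios* $r(x)=t(x)/\mu_\theta(x)$, the estimating equation is
$$-\nabla\rho(\mathbf t,\boldsymbol\mu_\theta)=\sum A(r)\,\nabla\mu_\theta=0. \tag{1}$$
Define
$$H=\nabla^2\rho=\sum\mu\, rA'(r)\,uu^{\mathsf T}-\sum A(r)\,\nabla^2\mu,\qquad V=\sum\mu\, rA'(r)^2\,uu^{\mathsf T}, \tag{2}$$
where $rA'$ and $rA'^2$ are read as zero in cells with $t(x)=0$. A *fit* $\theta_t$ is a solution of (1) at which $H$ is positive definite, and $T(\mathbf t)$ is its $\beta$-component. When $\rho$ is convex in $\theta$, a fit is the unique global minimum. At a fit, $H$ and $V$ transform in the same way under a change of parameter.

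A hypothesis imposing $q$ independent linear restrictions on $\beta$ can be written $L\theta=\ell$, where the first column of $L$ is zero. The test statistic is
$$\mathrm{DDT}=2n\Big[\inf_{L\theta=\ell}\rho(\mathbf d,\boldsymbol\mu_\theta)-\inf_\theta\rho(\mathbf d,\boldsymbol\mu_\theta)\Big].$$
This is the statistic of Simpson (1989) and Lindsay (1994), computed from $\bar\rho$. The next result is the usual sandwich calculation. Its one special feature is that $V$ need not be centered.

PROPOSITION 1. *Suppose that $\mathbf t$ is positive or $A(0)$ is finite. Let $\theta_t$ be a fit satisfying the hypothesis, and confine $\theta$ to a sufficiently small ball about it. Then*
$$\mathrm{DDT}\to\sum_{j=1}^q\lambda_jZ_j^2$$
*in distribution, where the $Z_j$ are independent standard normal and the $\lambda_j$ are the eigenvalues of*
$$(LH^{-1}L^{\mathsf T})^{-1}\,LH^{-1}VH^{-1}L^{\mathsf T}. \tag{3}$$
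*If $\rho(\mathbf d,\boldsymbol\mu_\theta)$ is convex in $\theta$ for every $\mathbf d$, no confinement is needed.*

PROOF. Let $S_n=-\sqrt n\,\nabla\rho(\mathbf d,\boldsymbol\mu_{\theta_t})$. By (1) and the delta method,
$$S_n=\sqrt n\sum_{t(x)>0}(d-t)A'(r)u+o_p(1)\to N(0,\,V-\nu\nu^{\mathsf T}),\qquad \nu=\sum\mu\, rA'(r)u. \tag{4}$$
Continuity of the Hessian gives, uniformly for bounded $h$,
$$n\big[\rho(\mathbf d,\boldsymbol\mu_{\theta_t+h/\sqrt n})-\rho(\mathbf d,\boldsymbol\mu_{\theta_t})\big]=-h^{\mathsf T}S_n+\tfrac12h^{\mathsf T}Hh+o_p(1). \tag{5}$$
With probability tending to one, the criterion is convex on the domain of minimization. Hence both minimizing values of $h$ are $O_p(1)$, and the minima can be read from (5) [cf. Hjort and Pollard (1993)]. This gives
$$\mathrm{DDT}=Y_n^{\mathsf T}(LH^{-1}L^{\mathsf T})^{-1}Y_n+o_p(1),\qquad Y_n=LH^{-1}S_n .$$
Since $\partial\mu/\partial\alpha=\mu$, equations (1) and (2) show that the first column of $H$ is $\nu$. Therefore $LH^{-1}\nu=0$, and $Y_n$ has limiting covariance $LH^{-1}VH^{-1}L^{\mathsf T}$. □

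The test will be called *exact* at $\mathbf t$ if every $\lambda_j=1$, and *conservative* if every $\lambda_j\le1$. Both terms refer to the limit law. Sufficient conditions are $V=H$ and $V\le H$, respectively. When $p=q=1$ we write $c(\mathbf t)$ for $\lambda_1$. The proof uses smoothness of $A$ only near the positive ratios $r(x)$.

REMARK A. If $\mathbf t$ is in the model, then $r\equiv1$ and the leading terms of (4) and (5) do not depend on $A$. Every procedure below is therefore first-order equivalent, at the model, to maximum likelihood and the likelihood ratio test.

## 3. Log-linear models

Suppose that
$$\mu_\theta(x)=b(x)\exp\{\theta^{\mathsf T}z(x)\},\qquad z(x)=(1,s(x)),$$
where $b>0$ and the components of $z$ are linearly independent. Then $u=z$ and $\nabla^2\mu=\mu zz^{\mathsf T}$. Put
$$B(r)=rA'(r)-A(r),\qquad F(r)=rA'(r)^2-rA'(r)+A(r).$$
From (2),
$$H=\sum\mu B(r)\,zz^{\mathsf T},\qquad V-H=\sum\mu F(r)\,zz^{\mathsf T}. \tag{6}$$
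Thus the single scalar equation $F=0$ gives $V=H$ for all designs at once.

This equation has a parametric solution. Let
$$r=\omega(w):=(1+w)^2e^{-w},\qquad A=we^{-w},\qquad w\ge-1. \tag{7}$$
We have $dr/dw=(1+w)(1-w)e^{-w}$ and $dA/dw=(1-w)e^{-w}$. Hence
$$A'=\frac1{1+w},\qquad rA'^2=e^{-w}=rA'-A,\qquad \frac Ar=\frac{w}{(1+w)^2}\le\frac14 .$$

As $w$ goes from $-1$ to $1$, the ratio $r$ rises from $0$ to $4/e$. Call the resulting function $P(r)$. As $w$ goes on from $1$ to $\infty$, the ratio falls back to $0$, which defines a second solution $Q(r)$. Explicitly,
$$w=-1-2W\big(-\sqrt{r/(4e)}\,\big),$$
where $P$ and $Q$ correspond to the two real branches of the Lambert function $W$ [Corless et al. (1996)].

The first branch has $P(1)=0$, $P'(1)=1$ and $P''(1)=-1$, the curvature required by Lindsay's first-order condition. Also $P(0)=-e$ is finite, so that, unlike KL, it tolerates empty cells. We continue it by its tangent:
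$$A_W(r)=P(r)\quad(r\le4/e),\qquad A_W(r)=r/2-1/e\quad(r>4/e).$$
We call the resulting measure the *Lambert disparity*. Its function $B$ lies between $1/e$ and $e$. Hence $\rho(\mathbf d,\boldsymbol\mu_\theta)$ is strictly convex in $\theta$ for every data set.

THEOREM 2. *Use the Lambert disparity in a log-linear model. Suppose that $\theta_t$ solves* (1), *that it satisfies the hypothesis, and that*
$$0<t(x)\le\frac4e\,\mu_{\theta_t}(x)\quad\text{for all }x .$$
*If $K=\infty$, suppose also that $\theta_t$ is interior to the natural parameter space and that $\sum\mu_{\theta_t}(x)^{1/2}|z(x)|<\infty$. Then $\mathrm{DDT}\to\chi_q^2$.*

PROOF. All ratios lie where $F=0$, so $V=H$ by (6). For finite $K$, apply Proposition 1. For infinite $K$, the expansions (4) and (5) are verified in the Appendix. □

For finite $K$, the implicit function theorem shows that the bound on $\mathbf t$ holds on an open neighborhood of the model. The summability condition holds in the Poisson and geometric models.

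In Example 1 the outer cells have a common ratio $r_1$ and the middle cell has ratio $r_2$, where
$$r_1/r_2=(1+f)/(1-f),\qquad A(r_1)+A(r_2)=0 .$$
When one ratio reaches $4/e$, the other is $P^{-1}(-1/e)\approx0.688$. This occurs at $|f|\approx0.363$.

REMARK B. The free mass is essential. Without it, in a one-parameter exponential family with natural score $u$ and $r=t/m$, the expansion used above gives
$$c(\mathbf t)=\frac{\operatorname{Var}_t[A'(r)u]}{\sum tA'(r)u^2-\sum mA(r)(u^2-i)} . \tag{8}$$
Let $\mathbf t$ differ from $\mathbf m$ only in two cells where $u=0$. Then $c(\mathbf t)=1/[1+\sum mA(r)]$. Any ratios $r_1>1>r_2$ can be arranged in those cells, and $c=1$ forces $A(r_1)/(r_1-1)=A(r_2)/(r_2-1)$. So a RAF that worked for all such models and all ratios near 1 would be linear near 1. It would give the likelihood ratio test, which fails in Example 1.

## 4. Larger departures from the model

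### 4.1. The second branch

The equation $F=0$ is preserved when $A(r)$ is replaced by $CA(r/C)$. Given $R>4/e$, put
$$Q_R(r)=CQ(r/C),\qquad C=eR/4 .$$
This is a positive increasing solution on $(0,R]$, with $Q_R(R)=R/4$ and $Q_R'(R)=\frac12$.

The difference $\Delta=P-Q_R$ is strictly increasing on $(0,4/e]$, because $P'\ge\frac12>Q_R'$ there. It is negative at $1$. It is positive at $4/e$, where $P(r)/r=\frac14>Q_R(r)/r$. The two solutions therefore cross at a unique point $r_R\in(1,4/e)$. Define
$$A_{[R]}(r)=\begin{cases}P(r),&0\le r\le r_R,\\ Q_R(r),&r_R\le r\le R,\\ r/2-R/4,&r\ge R.\end{cases}$$
At the crossing the two values of $w/(1+w)^2$ agree, so the two parameters are reciprocals, $w_0$ and $1/w_0$. Consequently
$$r_R=\omega(w_0),\qquad R=\frac4e\,w_0^2\exp\Big(\frac1{w_0}-w_0\Big).$$
For instance, $w_0=0.1$ gives $r_R\approx1.095$ and $R\approx293$.

The function $A_{[R]}$ has a corner at $r_R$. The corner can be rounded so that the resulting error is always in the safe direction.

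LEMMA 3. *For every open interval $I$ with $r_R\in I\subset(1,4/e)$, there is a RAF $A_{[R,I]}\le A_{[R]}$ that is smooth on $(0,R)$, equals $A_{[R]}$ outside $I$, and has $F\le0$ on $I$.*

PROOF. Choose $\varepsilon>0$ with $\{|\Delta|\le\varepsilon\}\subset I$. Choose a smooth convex $\phi$ with $\phi(y)=\max(y,0)$ for $|y|\ge\varepsilon$. On $I$ put $A=P-\phi(\Delta)$ and $\lambda=\phi'(\Delta)\in[0,1]$. Since $\phi(\Delta)\ge\max(\Delta,0)\ge\lambda\Delta$,
$$A'=(1-\lambda)P'+\lambda Q_R'>0,\qquad A\le\min(P,Q_R)\le(1-\lambda)P+\lambda Q_R .$$
Now $F$ is convex in the pair $(A,A')$, is increasing in $A$, and vanishes for both $P$ and $Q_R$. Hence $F\le0$. □

THEOREM 4. *In a finite log-linear model, suppose that $\mathbf t$ has a fit that satisfies the hypothesis and whose ratios are all at most $R$.*

(i) *With the RAF $A_{[R,I]}$ the test is conservative, even if $\mathbf t$ has zero cells. It is exact if $\mathbf t$ is positive and no ratio lies in $I$.*

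(ii) *With $A_{[R]}$ the test is exact if $\mathbf t$ is positive and no ratio equals $r_R$. The positive densities having a ratio equal to $r_R$ form a Lebesgue null subset of the simplex.*

PROOF. For either function, $B\ge rA'^2>0$ on $(0,R]$, using one-sided derivatives at the corner. Also $B=R/4$ beyond $R$, and $B=e$ at zero. So $\rho$ is strictly convex in $\theta$. A zero cell contributes $F=A(0)=-e<0$ to (6). The statements about the test now follow from Lemma 3 and Proposition 1.

For the last assertion, let $N=\{\mathbf k:\sum k(x)z(x)=0\}$, a space of dimension $K-p$. By (1), a positive vector $\mathbf t$ with fit $\theta$ has the form
$$t(x)=\mu_\theta(x)\,A_{[R]}^{-1}\big(k(x)/\mu_\theta(x)\big),\qquad \mathbf k\in N .$$
This is a locally Lipschitz map from an open subset of $\mathbb R^{p+1}\times N$ into $\mathbb R^{K+1}$, and these spaces have the same dimension. The ratio in cell $x$ is $r_R$ when $k(x)=A_{[R]}(r_R)\mu_\theta(x)$. Since $A_{[R]}(r_R)>0$, this holds for at most one $\alpha$, given $\beta$ and $\mathbf k$. So it defines a null set, whose image is null. The image is a cone, and hence meets the simplex in a null set. □

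The bound on the ratios can be guaranteed without any closeness of $\mathbf t$ to the model.

PROPOSITION 5. *Use either $A_{[R]}$ or $A_{[R,I]}$ in a finite log-linear model.*

(i) *If every fitted probability $m_{T(\mathbf t)}(x)$ is at least $4e/R$, then all ratios are less than $R$.*

(ii) *Given a compact set of positive densities, for all sufficiently large $R$ every member has a fit with all ratios less than $R$.*

PROOF. (i) With $\mathbf m$ the normalized fit, the first component of (1) reads $\sum mA(r)=0$. Since $A\ge-e$, it follows that $A(r(x))<e/m(x)\le R/4=A(R)$.

(ii) Write $\rho=\sum t\,g(r)$, where
$$g(r)=G(r)/r=\int_1^rA(y)y^{-2}\,dy\ge0 .$$
Since $g\to\infty$ at both $0$ and $\infty$, a fit exists. By taking $\alpha$ small, fix one $\boldsymbol\mu_\theta$ whose ratios lie in a fixed interval $[1,M]$ for all $\mathbf t$ in the set. If $R\ge M$, the inequality $A(y)\le y/4$ shows that the minimum of $\rho$ is at most $\frac14\log M$.

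On the other hand, integrating along $Q_R$ from $4/e$ to $R$ gives
$$g(R)\ge\int_1^{w_1}\frac{w(w-1)}{(1+w)^3}\,dw,$$
where $w_1>1$ solves $C\omega(w_1)=4/e$. As $R\to\infty$ we have $w_1\to\infty$, and so $g(R)\to\infty$. A fitted ratio of $R$ or more would give $\rho\ge g(R)\min_x t(x)$, which is impossible for large $R$. □

Part (i) is especially simple for the hypothesis $T(\mathbf t)=\beta_0$, because the fitted probabilities are then known. Take $R=4e/\min_x m_{\beta_0}(x)$. The DDT based on $A_{[R,I]}$, referred to the ordinary $\chi_p^2$ table, then has asymptotic level no greater than the nominal one *at every density satisfying the hypothesis*. By Remark A it loses no local power at the model. In Example 1 this rule gives $R=16e$, and the two values of $f$ excluded by Theorem 4(ii) are approximately $\pm0.12$.

### 4.2. What cannot be improved

We now show that the constant $4/e$, the change of branch and the finite range are all forced. In this subsection $A$ is an arbitrary RAF. The factor $c(\mathbf t)$ is evaluated over all one-parameter log-linear models on three cells, all positive $\mathbf t$ and all fits. If $\rho$ is not convex, the parameter is confined as in Proposition 1.

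LEMMA 6. *Let $J\subset(0,\infty)$ be an interval with $1$ in its interior. If $c(\mathbf t)\le M$ whenever the ratios lie in $J$, then $rA'^2\le MB$ on $J$. If $c(\mathbf t)=1$ whenever they lie in $J$, then $F=0$ on $J$.*

PROOF. Take $r\in J$ with $B(r)>0$. Let $s=(-1,0,1)$ and $\boldsymbol\mu=(\varepsilon/2,\,1-\varepsilon,\,\varepsilon/2)$. Give the cells the ratios $(r,r',r)$, where $\varepsilon A(r)+(1-\varepsilon)A(r')=0$. For small $\varepsilon$ the ratio $r'$ exists and is close to 1. Rescale $\mathbf t$ and $\boldsymbol\mu$ together so that $\mathbf t$ sums to one.

Then (1) holds, $H$ is diagonal and positive definite, and
$$c(\mathbf t)=rA'(r)^2/B(r).$$
Now $B(1)=1$, and this quotient would be unbounded on approach to a first zero of $B$ in $J$. So $B>0$ throughout $J$, and both claims follow. □

THEOREM 7. (i) *If $c(\mathbf t)=1$ whenever the ratios lie in an open interval $J\ni1$, then $J\subset(0,4/e)$ and $A=P$ on $J$.*

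(ii) *If $R>4/e$ and $c(\mathbf t)\le M$ whenever the ratios are at most $R$, then $A\le MA_{[R]}$ on $[1,R]$.*

(iii) *For every RAF, $\sup c(\mathbf t)=\infty$.*

PROOF. Put $y=A/r$, so that $ry'=A'-y$. If $y=w/(1+w)^2$, then on either branch
$$d\log\omega(w)/dy=(1+w)^2. \tag{9}$$

(i) By Lemma 6, $y=A'-A'^2\le\frac14$, and so $ry'=A'^2>0$. Since $J$ is open, $y<\frac14$ on $J$. Hence $A'$ never equals $\frac12$, and by continuity $A'>\frac12$. Set $w=1/A'-1\in(-1,1)$. Then $y=w/(1+w)^2$, and (9) shows that $\omega(w)/r$ is constant. Its value at $r=1$ is one, which gives (7).

(ii) Replace $A$ by $A/M$. Lemma 6 then gives $A'^2-A'+y\le0$. Thus $y$ increases strictly from $y(1)=0$ and is at most $\frac14$. Write $y=w/(1+w)^2$ with $0<w\le1$.

The slope $A'$ lies between the roots $w/(1+w)$ and $1/(1+w)$ of the quadratic. Therefore
$$(1+1/w)^{-2}\le ry'\le(1+w)^{-2}.$$
By (9), $\omega(w)/r$ is nonincreasing and $\omega(1/w)/r$ is nondecreasing. Comparison with $r=1$ and $r=R$, respectively, gives
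$$\omega(w)\le r,\qquad \omega(1/w)\le r/C .$$
On each branch $y$ is an increasing function of $\omega$. So the first inequality says that $A\le P$ on $[1,4/e]$, and the second says that $A\le Q_R$ on $[1,R]$.

(iii) If $c\le M$ always, then $0<A(2)\le MQ_R(2)$ for all large $R$. But $Q_R(2)\to0$ as $R\to\infty$. □

By (ii) and Lemma 3, $A_{[R]}$ is the pointwise supremum on $[1,R]$ of all RAFs that are conservative for ratios up to $R$. For fixed $r>1$ it is asymptotic to $r/\log R$. Validity over a wide range therefore requires moderate positive residuals to be downweighted by a logarithmic factor.

## 5. Other models

For $\gamma\ne0$, call a model *$\gamma$-linear* if the vectors $\boldsymbol\mu_\theta^\gamma$ lie in a linear space of dimension $p+1$. For $\gamma=0$, let the term mean log-linear. Put $\kappa=1-\gamma$. In the linear coordinates $\nabla^2\mu=\kappa\mu uu^{\mathsf T}$, so (6) holds with $u$ in place of $z$ and with
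$$B_\gamma=rA'-\kappa A,\qquad F_\gamma=rA'^2-rA'+\kappa A .$$

To solve $F_\gamma=0$, let $E(v)=(1-\gamma v)^{1/\gamma-2}$, or $E(v)=e^{-v}$ if $\gamma=0$. Set
$$r=(1+\kappa v)^2E(v),\qquad A=vE(v),\qquad |\kappa v|<1,\quad \gamma v<1. \tag{10}$$
Differentiation gives
$$\frac{dA}{dv}=\frac{(1-\kappa v)E}{1-\gamma v}>0,\qquad \frac{dr}{dv}=(1+\kappa v)\frac{dA}{dv}.$$
Hence $A'=1/(1+\kappa v)$ and $rA'^2=E=B_\gamma$.

Call this solution $A^{(\gamma)}$. Its curvature is $A_2=\gamma-1$. The values $\gamma=1,\frac12,0$ give the likelihood, Hellinger and Lambert functions. The family thus shares its first two named members with the power divergences of Cressie and Read (1984), but not the third.

THEOREM 8. *Let $K$ be finite.*

(i) *If a RAF agrees with $A^{(\gamma)}$ on an open interval $J\ni1$, then in every $\gamma$-linear model the test is exact whenever the ratios lie in $J$.*

(ii) *Conversely, consider a single model with a connected open parameter set, and a RAF with curvature $A_2$. If the test of the value of $T(\mathbf t)$ is exact for all $\mathbf t$ in a neighborhood of the model, then the model is $\gamma$-linear with $\gamma=1+A_2$.*

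PROOF. Part (i) follows from $F_\gamma=0$ and Proposition 1.

For (ii), normalize $\mathbf m_\beta$ and fix $\boldsymbol\mu=\mathbf m_\beta$. Take any vector $\mathbf a$ with $\sum a\nabla\mu=0$. The ratios $r=A^{-1}(\varepsilon a)$ satisfy (1). Rescaling $\mathbf t$ and $\boldsymbol\mu$ to make $\mathbf t$ a density does not affect (3). By (2),
$$V-H=\varepsilon U+o(\varepsilon),\qquad U=\sum a\,[\nabla^2\mu+A_2\,\mu uu^{\mathsf T}].$$
The first column of $U$ is $(1+A_2)\sum a\nabla\mu=0$. As $\varepsilon\to0$ we have $H\to\operatorname{diag}(1,i(\beta))$, so exactness forces the remaining block of $U$ to vanish as well.

This holds for every such $\mathbf a$. Each entry of $\nabla^2\mu+A_2\mu uu^{\mathsf T}$, as a function of $x$, therefore lies in the span of the components of $\nabla\mu$.

Let $f=\mu^\gamma/\gamma$, or $f=\log\mu$ if $\gamma=0$. Then
$$\nabla f=\mu^{\gamma-1}\nabla\mu,\qquad \nabla^2f=\mu^{\gamma-1}[\nabla^2\mu+A_2\,\mu uu^{\mathsf T}].$$
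The second derivatives of $\mathbf f$ thus lie in the span of its first derivatives. Along any path the first derivatives satisfy a linear differential equation, so their span is a fixed space $\mathcal L$ of dimension $p+1$. If $\gamma\ne0$, then $\gamma\mathbf f=\partial\mathbf f/\partial\alpha\in\mathcal L$. If $\gamma=0$, then $\mathbf f$ lies in a translate of $\mathcal L$, and $\mathcal L$ contains the constants. □

REMARK C. The condition in (ii) says that the model is autoparallel for one of the connections of Amari (1985). The association between a contrast function and a connection is due to Eguchi (1983). It concerns only third derivatives of the distance at the model, whereas part (i) holds at a fixed distance from the model.

The family (10) also singles out Hellinger distance in a new way.

PROPOSITION 9. *A RAF whose test is exact in all finite $\gamma$-linear models, at every positive $\mathbf t$ and every fit, exists if and only if $\frac12\le\gamma\le1$. Among twice-differentiable RAFs having this property for some $\gamma$, only the Hellinger function $2(\sqrt r-1)$ satisfies $A(r)=o(r)$ as $r\to\infty$.*

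PROOF. The proof of Lemma 6 applies to the three-cell model $e^\alpha\mu(1+\gamma\beta s)^{1/\gamma}$. So the property is equivalent to $F_\gamma=0$ on $(0,\infty)$. With $y=\kappa A/r$, this equation reads $(2A'-1)^2=1-4y$. Starting from $r=1$, it determines $A$ uniquely as long as $y<\frac14$. Hence $A$ is given by (10) on the range of that formula.

If $\gamma<\frac12$ or $\gamma>1$, the endpoint $v=1/\kappa$ corresponds to a finite positive $r$. There $y=\frac14$ and $ry'=\kappa/2-\frac14\ne0$. Then $y>\frac14$ on one side of that point, which is impossible.

If $\frac12<\gamma\le1$, formula (10) covers all $r>0$, and $A'\to\gamma$ as $r\to\infty$. So a solution exists, and it grows linearly.

If $\gamma=\frac12$, the Hellinger function solves the equation everywhere, and (10) forces it on $(0,4]$. A twice-differentiable solution has $A''(4)<0$, so $A'<\frac12$ just beyond 4. Differentiating the equation gives $(2A'-1)(A'/2+rA'')=0$. Hence $\sqrt r\,A'$ remains equal to one for all $r>4$. □

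## 6. Uniqueness among all distances

So far the distance has been built from a sum over cells. We now drop that requirement. A *contrast* is a $C^\infty$ function $D(\mathbf t,\mathbf m)\ge0$, defined for pairs of positive densities near the diagonal, that vanishes on the diagonal and has a positive definite Hessian in $\mathbf m$ there. Let $\bar\rho_\gamma$ be the profile disparity of $A^{(\gamma)}$. By the implicit function theorem, it is a real-analytic contrast near the diagonal.

THEOREM 10. *Let $3\le K<\infty$. Suppose that the difference test based on a contrast $D$ is exact in every one-parameter $\gamma$-linear model, whenever $\mathbf t$ and its fit lie in some neighborhood of the diagonal. Then $D-\bar\rho_\gamma$ vanishes to infinite order on the diagonal. If $D$ is real-analytic, it equals $\bar\rho_\gamma$ near the diagonal.*

PROOF. Use the coordinates $\eta_x=[m(x)/m(0)]^\gamma$ for $x=1,\dots,K$, with logarithms if $\gamma=0$. Let $\xi$ be the same coordinates of $\mathbf t$. Lines in $\eta$ are $\gamma$-linear models. Let $\Sigma(\xi)$ be the limiting covariance of $\sqrt n\,[\xi(\mathbf d)-\xi(\mathbf t)]$, which is positive definite.

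Consider a line in direction $v$ on which $D$ is stationary at $\eta$. The expansion of Proposition 1 gives
$$c=\frac{v^{\mathsf T}D_{\eta\xi}\Sigma D_{\xi\eta}v}{v^{\mathsf T}D_{\eta\eta}v}.$$
With $\mathcal E=D_{\eta\xi}\Sigma D_{\xi\eta}-D_{\eta\eta}$, the assumption is therefore
$$v^{\mathsf T}\mathcal Ev=0\quad\text{whenever}\quad D_\eta\cdot v=0. \tag{11}$$
By Theorem 8(i), $\tilde D=\bar\rho_\gamma$ also satisfies (11). On the diagonal $D_\eta=0$ and $D_{\eta\xi}=-D_{\eta\eta}$. So (11) gives $\mathcal E=0$ and $D_{\eta\eta}=\Sigma^{-1}$ there. The two contrasts thus agree to second order in $y=\eta-\xi$.

Suppose that their expansions differ somewhere. Let $k\ge3$ be the least order at which this happens, and let $N(\xi,y)$ be the term of degree $k$ in $\tilde D-D$. Fix $\xi$ with $N\not\equiv0$, and change coordinates linearly so that $\Sigma(\xi)$ is the identity. Then
$$(\tilde D-D)_{\eta\eta}=N_{yy}+O(|y|^{k-1}),\qquad(\tilde D-D)_{\eta\xi}=-N_{yy}+O(|y|^{k-1}).$$
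It follows that $\tilde{\mathcal E}-\mathcal E=N_{yy}+O(|y|^{k-1})$.

Take orthonormal vectors $y_0,v_0$, and put $y=\varepsilon y_0$. Define
$$v=v_0-\frac{D_\eta\cdot v_0}{D_\eta\cdot y_0}\,y_0,$$
and define $\tilde v$ in the same way from $\tilde D$. Since $D_\eta=\varepsilon y_0+O(\varepsilon^2)$, we have $v=v_0+O(\varepsilon)$ and $\tilde v-v=O(\varepsilon^{k-2})$. Also $\mathcal E=O(\varepsilon)$. By (11),
$$0=\tilde v^{\mathsf T}\tilde{\mathcal E}\tilde v-v^{\mathsf T}\mathcal Ev=\varepsilon^{k-2}\,v_0^{\mathsf T}N_{yy}(y_0)v_0+O(\varepsilon^{k-1}).$$
Hence $v_0^{\mathsf T}N_{yy}(y_0)v_0=0$ for every orthonormal pair. By Euler's identity, the restriction of $N$ to any great circle of the unit sphere satisfies $N''=-kN$.

We finish with the argument familiar from Obata (1962). Choose a point $y_*$ that maximizes $|N|$ on the sphere. Then $N=N(y_*)\cos(\sqrt k\,\varphi)$, where $\varphi$ is the angular distance from $y_*$. Since $K\ge3$, through any point at a small distance $\varphi>0$ there is a great circle perpendicular to the meridian. Along that circle, at that point, $\varphi'=0$ and $\varphi''=\cot\varphi$. The equation $N''=-kN$ becomes
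$$\tan(\sqrt k\,\varphi)=\sqrt k\tan\varphi .$$
Comparing cubic terms gives $k=1$, a contradiction. □

For $\gamma=0$, this shows that both the free mass and the Lambert function are dictated by the question itself.

## 7. Concluding remarks

### 7.1. Computation

On the first branch the Lambert disparity has the closed form
$$G=e^{-w}\big[w+2w^2-(1+w)^2\log(1+w)\big].$$
Fitting a log-linear model is a strictly convex problem. A Newton step is a weighted least squares fit with weights $\mu B(r)$, where Poisson regression would use $\mu$. When $V=H$, the $\beta$-block of $(nH)^{-1}$ is the correct asymptotic covariance of the estimator, although the model is false.

### 7.2. What is being tested

As in Lindsay (1994), the target is the functional $T(\mathbf t)$, which in general depends on the disparity. Some hypotheses of interest do not. Consider two groups $j=0,1$ and the working model
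$$\mu(x,j)=b(x)\exp\{\alpha_j+(\beta+j\psi)^{\mathsf T}s(x)\}.$$
If the groups have a common distribution, then the one-sample fit to that distribution, multiplied by the group proportions, solves (1). So $\psi=0$ for each of the convex disparities above. Within their stated ranges, Theorems 2 and 4 give valid tests of homogeneity whether or not the working model describes the common distribution.

### 7.3. Limitations

All limits here are for fixed $\mathbf t$, and no uniformity is claimed. Since $r_R-1\sim1/\log R$, large cell counts may be needed before the approximation is useful for large $R$.

The linear continuations of $P$ and $Q_R$ were chosen for convexity and give no protection against extreme outliers. A bounded continuation leaves the limit law at the given fit unchanged, but other local minima may then appear.

Finally, Theorem 7 concerns disparities and Theorem 10 is local. Whether a nonanalytic distance of some other form can be exact for all log-linear models at all positive densities remains open.

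## APPENDIX

**Infinite sample spaces.** We verify (4) and (5) under the conditions of Theorem 2. The rest of the proof of Proposition 1 then applies unchanged.

Since $\mathbf d$ has finite support and an empty cell contributes $e\mu_\theta(x)$, the criterion is finite and twice differentiable in the interior of the natural parameter space. Its Hessian is $\sum\mu_\theta B(d/\mu_\theta)zz^{\mathsf T}$, where $B$ is continuous on $[0,\infty)$ and lies in $[1/e,e]$. For $|\theta-\theta_t|\le\varepsilon$ the summands are dominated by $e\,\mu_{\theta_t}e^{\varepsilon|z|}|z|^2$. This is summable for small $\varepsilon$, because $\theta_t$ is interior. Almost surely $d(x)\to t(x)$ for all $x$. By dominated convergence, the Hessian tends to $H$ uniformly on shrinking neighborhoods of $\theta_t$. This proves (5).

For (4), write $\mu=\mu_{\theta_t}$. The linear term obeys the central limit theorem, because $V=H$ is finite. The remainder is $\sum U_n(x)z(x)$, where
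$$U_n=\sqrt n\,\mu\,\big[A(d/\mu)-A(r)-A'(r)(d/\mu-r)\big].$$
For each $x$, $U_n(x)\to0$ in probability.

The function $A_W$ is increasing and concave, and $A_W'(y)\le\sqrt{e/y}$ for $y\le4/e$. Hence $A'(r)$, and the slope of every chord with one end at $r$, lie between $0$ and
$$[A(r)-A(0)]/r\le2\sqrt{e/r}.$$
It follows that $|U_n|\le2\sqrt{e/r}\,\sqrt n\,|d-t|$, and so $EU_n^2\le4e\mu$.

Thus $E|U_n(x)|$ tends to zero for each $x$ and is at most $2\sqrt{e\mu(x)}$. The summability condition, which is the analogue of Assumption 28 of Lindsay (1994), now gives $E\big|\sum U_nz\big|\to0$ by dominated convergence. □
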